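# A Short Proof of the Robustness Guarantee for Low Rank Kernel Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

Song and Dai's hierarchical decomposition of kernel embeddings comes with an error guarantee that allows the latent tree model to be wrong. However, their analysis passes through a recursive perturbation bound for singular vectors. We show that this step can be removed. One chain of inequalities gives both their model error bound and their finite sample guarantee. It needs no lower bound on singular values, and it replaces a factor exponential in the number of variables $d$ by $1+\sqrt{d-1}$. We also show that their intermediate bound on the estimation error is false as stated, and we prove a corrected version.

## 1 Introduction

Continuous multivariate data can be modeled nonparametrically by representing their distribution as a kernel embedding, a tensor $\mathcal C$ of order $d$ over a reproducing kernel Hilbert space. Latent tree structure makes this tensor low rank. Song and Dai [1] exploit this with a sequence of truncated singular value decompositions (SVDs). It turns $\mathcal C$ into a low rank tensor $\widetilde{\mathcal C}$, and the empirical embedding $\bar{\mathcal C}$ of $n$ samples into an estimator $\widehat{\mathcal C}$.

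Their main result is that the procedure tolerates misspecification. Suppose the reshapings of $\mathcal C$ along the tree are within $\epsilon$ of rank $r$ and have $r$-th singular value at least $\lambda$. With $K=(1+1/\lambda)^{d-2}$, the guarantee reads

$$\|\mathcal C-\widetilde{\mathcal C}\|\le\sqrt{d-1}\,\epsilon, \tag{1}$$

$$\|\mathcal C-\widehat{\mathcal C}\|\le\sqrt{d-1}\,\epsilon+Kc/\sqrt n\quad\text{with probability at least }1-\delta, \tag{2}$$

where $c$ depends on the kernel and on $\delta$. Inequality (1) is their Theorem 2. Inequality (2) comes from their error decomposition (16), which adds (1) to the claim of their Theorem 3:

$$\|\widetilde{\mathcal C}-\widehat{\mathcal C}\|\le K\Delta\le Kc/\sqrt n,\qquad \Delta:=\|\mathcal C-\bar{\mathcal C}\|. \tag{3}$$

However, the route through (3) is long. It uses Wedin's theorem at each level, drops higher order terms, and solves a triangular system of inequalities. Moreover, (3) is false. Consider fitting rank one to two clusters of almost equal weight. The population run keeps one cluster, while the empirical run often keeps the other. The two outputs approximate $\mathcal C$ about equally well, yet they are far from each other (Section 5).

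In this paper, we prove (1) and (2) together without comparing the two runs. The rank $r$ approximations of $\mathcal C$ serve as competitors for the truncations in *any* run, so one argument covers both inputs. The only fact about the SVD that we need is the Eckart–Young inequality.

The ingredients come from the tensor train literature. In finite dimensions, (1) is Oseledets' theorem [2, Theorem 2.2], and Grasedyck [3] gives a version for general trees. Telescoping of squared norms and comparison through a contraction are used in analyses of randomized variants [4, 5]. Handling noise by the triangle inequality is standard for targets of exactly low rank; see, for example, [6, Lemma 5.3]. For (1) taken alone, the known proofs are already a few lines long. Ours condenses them, and we claim no new idea there. The simplification concerns the full guarantee, where the entire perturbation analysis of [1] disappears.

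We first fix notation and recall the algorithm. We then prove the guarantee and give the counterexamples. The appendices contain two supplements, neither of which is needed for (1) or (2).

## 2 Kernel Embeddings as Tensors

Let $k$ be a kernel with real feature space $\mathcal F$ and feature map $\phi$, and let $d\ge2$. The embedding of $(X_1,\dots,X_d)$ and its estimate from $n$ i.i.d. samples are

$$\mathcal C=\mathbb E\big[\otimes_{j=1}^d\phi(X_j)\big],\qquad \bar{\mathcal C}=\frac1n\sum_{i=1}^n\otimes_{j=1}^d\phi(x_j^i).$$

Both lie in the Hilbert tensor product $\mathcal F^d$, whose norm $\|\cdot\|$ is the generalized Frobenius norm of [1].

For $1\le j<d$, grouping the first $j$ modes of a tensor reshapes it into a Hilbert–Schmidt operator from $\mathcal F^{d-j}$ to $\mathcal F^j$. We call this the reshaping at *cut $j$*. Reshaping preserves inner products, and we leave it out of the notation. The hypothesis on $\epsilon$ in [1] implies the following.

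**(H)** For each $j<d$ there is a tensor $\mathcal M_j$ of rank at most $r$ at cut $j$ with $\|\mathcal C-\mathcal M_j\|\le\epsilon$.

We use the Eckart–Young inequality in this form. If $\mathcal A$ is a Hilbert–Schmidt operator and the columns of $\mathcal U$ are $r$ leading left singular vectors of $\mathcal A$, then

$$\|\mathcal A\|^2-\|\mathcal U^\top\mathcal A\|^2=\|\mathcal A-\mathcal U\mathcal U^\top\mathcal A\|^2\le\|\mathcal A-\mathcal M\|^2\quad\text{whenever }\operatorname{rank}\mathcal M\le r. \tag{4}$$

## 3 The Low Rank Decomposition

The algorithm of [1] follows a caterpillar tree and visits the cuts from left to right.

---
**Algorithm 1** Low rank decomposition [1]

**In:** a tensor $\mathcal T\in\mathcal F^d$ and a rank $r$.

1. Set $\mathcal B_0=\mathcal T$.
2. For $j=1,\dots,d-1$: reshape $\mathcal B_{j-1}$ into an operator $\mathcal A_j$ with domain $\mathcal F^{d-j}$, let $\mathcal U_j$ hold $r$ leading left singular vectors of $\mathcal A_j$, and set $\mathcal B_j=\mathcal U_j^\top\mathcal A_j$.

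**Out:** the contraction $\Pi(\mathcal T)$ of $\mathcal U_1,\dots,\mathcal U_{d-1},\mathcal B_{d-1}$.

---

Ties may be broken arbitrarily. If fewer than $r$ singular vectors are available, all are kept. By definition $\widetilde{\mathcal C}=\Pi(\mathcal C)$ and $\widehat{\mathcal C}=\Pi(\bar{\mathcal C})$. Section 6 of [1] computes the latter from kernel matrices.

Put $\mathcal W_0=1$ and $\mathcal W_j=(\mathcal W_{j-1}\otimes I)\,\mathcal U_j$. As a product of isometries, $\mathcal W_j$ is an isometry into $\mathcal F^j$. We let it act on the leading modes of a tensor. Unrolling the loop gives

$$\mathcal A_j=\mathcal W_{j-1}^\top\mathcal T,\qquad \mathcal B_j=\mathcal W_j^\top\mathcal T,\qquad \Pi(\mathcal T)=\mathcal W_{d-1}\mathcal W_{d-1}^\top\mathcal T. \tag{5}$$

In particular, the output is an orthogonal projection of the input, and its norm is $\|\mathcal B_{d-1}\|$.

## 4 Performance Guarantees

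**Theorem 1** *Under (H), every $\mathcal T\in\mathcal F^d$ satisfies*

$$\|\mathcal C-\Pi(\mathcal T)\|\le\sqrt{d-1}\,\epsilon+\big(1+\sqrt{d-1}\big)\|\mathcal C-\mathcal T\|.$$

**Proof** At cut $j$, the map $\mathcal W_{j-1}^\top$ acts by left multiplication. Hence $\mathcal W_{j-1}^\top\mathcal M_j$ has rank at most $r$, and we may use it in (4) with $\mathcal A=\mathcal A_j$. By (5) and $\|\mathcal A_j\|=\|\mathcal B_{j-1}\|$,

$$
\begin{aligned}
\|\mathcal T-\Pi(\mathcal T)\|^2&=\|\mathcal B_0\|^2-\|\mathcal B_{d-1}\|^2=\sum_{j<d}\big(\|\mathcal A_j\|^2-\|\mathcal B_j\|^2\big)\\
&\le\sum_{j<d}\|\mathcal W_{j-1}^\top(\mathcal T-\mathcal M_j)\|^2\le(d-1)\big(\epsilon+\|\mathcal C-\mathcal T\|\big)^2.
\end{aligned} \tag{6}
$$

The last step uses (H) and the fact that $\mathcal W_{j-1}^\top$ does not increase norms. Take square roots and add $\|\mathcal C-\mathcal T\|$. ∎

**Corollary 2** *Under (H), the model error bound (1) holds. If also $k(x,x)\le\kappa$ for all $x$, then with probability at least $1-\delta$,*

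$$\|\mathcal C-\widehat{\mathcal C}\|\le\sqrt{d-1}\,\epsilon+\big(1+\sqrt{d-1}\big)\sqrt{\frac{\kappa^d}{n\delta}}. \tag{7}$$

**Proof** Take $\mathcal T=\mathcal C$ for (1) and $\mathcal T=\bar{\mathcal C}$ for (7). The tensor $\bar{\mathcal C}$ averages $n$ independent terms of mean $\mathcal C$ and squared norm at most $\kappa^d$, so $\mathbb E\Delta^2\le\kappa^d/n$. Apply Markov's inequality. ∎

Since $K\ge1$, inequality (7) gives (2) with $c=(1+\sqrt{d-1})\sqrt{\kappa^d/\delta}$. For a normalized kernel, meaning $\kappa\le1$, the constant can be made independent of $d$. Indeed, $\lambda\le\|\mathcal C\|\le1$ gives $2K\ge2^{d-1}\ge1+\sqrt{d-1}$, so $c=2/\sqrt\delta$ works. This completes the proof of (1) and (2).

**The bound in terms of $\Delta$.** Adding (1) to the first inequality of (3) would give

$$\|\mathcal C-\widehat{\mathcal C}\|\le\sqrt{d-1}\,\epsilon+K\Delta. \tag{8}$$

This too is true whenever $\lambda\le1$ and $d\ge3$. (The proof in [1] also relies on a normalization, at its step (39).) For $d\ge4$, it follows from Theorem 1 because $1+\sqrt{d-1}\le2^{d-2}\le K$. For $d=3$, Appendix A lowers our coefficient from $1+\sqrt2$ to $2\le K$. Example 2 below shows that (8) can fail if $d=2$ or if $\lambda$ is unrestricted.

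**The estimation error.** If the model is correctly specified, then $\epsilon=0$ and $\widetilde{\mathcal C}=\mathcal C$, so (8) and (2) become the two bounds on the estimation error in (3). In general, Theorem 1 gives

$$\|\widetilde{\mathcal C}-\widehat{\mathcal C}\|\le2\sqrt{d-1}\,\epsilon+\big(1+\sqrt{d-1}\big)\Delta.$$

Removing the $\epsilon$ term requires a gap between singular values. The same distinction is known for matrices: the approximation error is stable without a gap [7], but the approximation itself is not [8]. Appendix B proves the following repair of (3).

**Theorem 3** *Let $\kappa\le1$. Suppose that in the run on $\mathcal C$, every $\mathcal A_j$ satisfies $\sigma_r(\mathcal A_j)-\sigma_{r+1}(\mathcal A_j)\ge\lambda>0$. Then*

$$\|\widetilde{\mathcal C}-\widehat{\mathcal C}\|\le\frac3\lambda\Big(1+\frac1\lambda\Big)^{d-2}\Delta.$$

*For every $d\ge2$, the order $\lambda^{-(d-1)}$ as $\lambda\to0$ cannot be improved.*

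## 5 Counterexamples

In both examples $r=1$ and the domain is $[0,2)$. The feature map takes the value $e_1\in\mathbb R^2$ on $[0,1)$ and $e_2$ on $[1,2)$, so $\kappa=1$.

**Example 1: (3) fails for every $d\ge2$.** Choose the first interval with probability $p>1/2$ and the second otherwise. Then draw $X_1,\dots,X_d$ independently and uniformly from the chosen interval. This gives

$$\mathcal C=p\,e_1^{\otimes d}+(1-p)\,e_2^{\otimes d}.$$

Every reshaping has the distinct nonzero singular values $p$ and $1-p$. Thus the hypothesis of [1, Theorem 3] holds with $\lambda=1/2$, and $\widetilde{\mathcal C}=p\,e_1^{\otimes d}$.

Fix an odd $n$, and let $q$ be the fraction of samples from the second interval. As $p\downarrow1/2$, the probability that $q>1/2$ tends to $1/2$, so we can choose $p$ to make it exceed $1/3$. On this event $\widehat{\mathcal C}=q\,e_2^{\otimes d}$, and

$$\|\widetilde{\mathcal C}-\widehat{\mathcal C}\|=\sqrt{p^2+q^2}>1/\sqrt2.$$

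For $\delta=1/3$ and large $n$, this contradicts the claimed bound $3^{d-2}c/\sqrt n$.

**Example 2: (8) needs restrictions on $d$ and $\lambda$.** Let $d=2$, so that $K=1$, and let $X_1,X_2$ be independent and uniform on $[0,2)$. All four entries of $\mathcal C$ equal $1/4$, so $\epsilon=0$. For $n=3$, with probability $3/64$ we have $\bar{\mathcal C}=\operatorname{diag}(2/3,1/3)$ and hence $\widehat{\mathcal C}=\operatorname{diag}(2/3,0)$. Truncation raises the error in the last entry from $1/12$ to $1/4$ and changes nothing else. Therefore $\|\mathcal C-\widehat{\mathcal C}\|>\Delta$.

For larger $d$, append variables supported on $[0,1)$ and multiply the kernel by a large constant. The ratio $\|\mathcal C-\widehat{\mathcal C}\|/\Delta>1$ is unchanged, while $\lambda\to\infty$ and $K\to1$.

## 6 Discussion and Conclusion

The robustness of low rank kernel embeddings rests on two facts: the output is an orthogonal projection of the input, and each truncation does at least as well as any rank $r$ competitor. Stability of singular vectors is not involved. The exponential factor in [1] therefore comes from the analysis, which is consistent with the absence of exponential degradation in the experiments reported there. Our bound does not show that $\widehat{\mathcal C}$ improves on $\bar{\mathcal C}$. That would require more information about the sampling noise than its norm.

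## References

[1] L. Song and B. Dai. Robust low rank kernel embeddings of multivariate distributions. *Advances in Neural Information Processing Systems 26*, 3228–3236, 2013.

[2] I. V. Oseledets. Tensor-train decomposition. *SIAM J. Sci. Comput.*, 33:2295–2317, 2011.

[3] L. Grasedyck. Hierarchical singular value decomposition of tensors. *SIAM J. Matrix Anal. Appl.*, 31:2029–2054, 2010.

[4] B. Huber, R. Schneider and S. Wolf. A randomized tensor train singular value decomposition. arXiv:1710.08513, 2017.

[5] P. Cazeaux, M.-S. Dupuy and R. Figueroa Justiniano. Linear-scaling tensor train sketching. arXiv:2603.11009, 2026.

[6] J. Shao. Compressed sensing with quantized tensor trains (QTTs). arXiv:2609.36506, 2026.

[7] P. Drineas and I. C. F. Ipsen. Low-rank matrix approximations do not need a singular value gap. arXiv:1801.00670, 2018.

[8] P. Breiding and N. Vannieuwenhoven. Sensitivity of low-rank matrix recovery. arXiv:2103.00531, 2021.

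[9] W. Hackbusch. New estimates for the recursive low-rank truncation of block-structured matrices. *Numer. Math.*, 2016. doi:10.1007/s00211-015-0716-7.

[10] Y. Luo, R. Han and A. R. Zhang. A Schatten-$q$ low-rank matrix perturbation analysis via perturbation projection error bound. arXiv:2008.01312, 2020.

[11] R. F. Barber and W. Ha. Gradient descent with nonconvex constraints: local concavity determines convergence. arXiv:1703.07755, 2017.

## A Bounding Total Error for Three Variables

**Proposition 4** *If $d=3$ and (H) holds, then $\|\mathcal C-\widehat{\mathcal C}\|\le\sqrt2\,\epsilon+2\Delta$.*

Related refinements for matrices appear in [9, 10].

**Proof** In the run on $\bar{\mathcal C}$, the orthogonal projections $P_j=\mathcal W_j\mathcal W_j^\top$ satisfy $I=P_0\ge P_1\ge P_2$. Put

$$D_j=P_{j-1}-P_j,\qquad \mathcal E=\bar{\mathcal C}-\mathcal C,\qquad b_j=\|D_j\mathcal E\|,\qquad p_j=\|P_j\mathcal E\|.$$

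Let $Q_j$ be the orthogonal projection of the last $d-j$ modes onto the row space of $\mathcal M_j$, and let $N_j=I-Q_j$. Both commute with $P_{j-1}$ and $P_j$, and $\|N_j\mathcal C\|=\|N_j(\mathcal C-\mathcal M_j)\|\le\epsilon$.

Applying (4) to $\mathcal A_j$ with competitor $\mathcal W_{j-1}^\top Q_j\bar{\mathcal C}$ gives $\|D_j\bar{\mathcal C}\|^2\le\|P_{j-1}N_j\bar{\mathcal C}\|^2$. Subtracting $\|D_jN_j\bar{\mathcal C}\|^2$ from both sides gives $\|D_jQ_j\bar{\mathcal C}\|\le\|P_jN_j\bar{\mathcal C}\|$. Hence

$$\|D_jQ_j\mathcal C\|\le\|P_jN_j\mathcal C\|+b_j+p_j.$$

By the triangle inequality in $\mathbb R^2$,

$$\|D_j\mathcal C\|\le\big(\|D_jN_j\mathcal C\|^2+\|P_jN_j\mathcal C\|^2\big)^{1/2}+b_j+p_j\le\epsilon+b_j+p_j.$$

The three terms of $\mathcal C-\widehat{\mathcal C}=D_1\mathcal C+D_2\mathcal C-P_2\mathcal E$ are orthogonal, so

$$\|\mathcal C-\widehat{\mathcal C}\|\le\sqrt2\,\epsilon+\big[(b_1+p_1)^2+(b_2+p_2)^2+p_2^2\big]^{1/2}.$$

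Finally, $(b_1+p_1)^2\le4b_1^2+\frac43p_1^2$ and $(b_2+p_2)^2+p_2^2\le\frac83(b_2^2+p_2^2)=\frac83p_1^2$. The bracket is therefore at most $4(b_1^2+p_1^2)=4\Delta^2$. ∎

## B Bounding Estimation Error under a Gap

Write $[\mathcal A]$ for a rank $r$ truncated SVD of $\mathcal A$, and put $g(\mathcal A)=\sigma_r(\mathcal A)-\sigma_{r+1}(\mathcal A)$. The stretching argument in the next proof is taken from Barber and Ha [11, Appendix C.1].

**Lemma 5** *If $\|\mathcal A\|,\|\mathcal A'\|\le1$, then*

$$\big(g(\mathcal A)+g(\mathcal A')\big)\,\big\|[\mathcal A']-[\mathcal A]\big\|\le2\|\mathcal A'-\mathcal A\|.$$

**Proof** Let $\mathcal D=[\mathcal A']-[\mathcal A]$ and $\mathcal R=\mathcal A-[\mathcal A]$. We claim that

$$2\langle\mathcal A-[\mathcal A],\mathcal D\rangle\le(1-g(\mathcal A))\|\mathcal D\|^2. \tag{9}$$

This is clear if $\mathcal R=0$. Otherwise put $s=\sigma_r(\mathcal A)/\sigma_{r+1}(\mathcal A)$. Then $[\mathcal A]$ is still a truncated SVD of $[\mathcal A]+s\mathcal R$, so (4) with competitor $[\mathcal A']$ gives $\|s\mathcal R\|^2\le\|s\mathcal R-\mathcal D\|^2$. Expanding gives (9), because $1/s\le1-g(\mathcal A)$ when $\sigma_r(\mathcal A)\le1$.

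Adding (9) to its counterpart with $\mathcal A$ and $\mathcal A'$ exchanged yields

$$\big(g(\mathcal A)+g(\mathcal A')\big)\|\mathcal D\|^2\le2\langle\mathcal A'-\mathcal A,\mathcal D\rangle.$$

Now apply Cauchy–Schwarz. ∎

**Proof of Theorem 3** *Upper bound.* In either run, put $\mathcal T_j=\mathcal W_j\mathcal B_j$, which has norm at most $1$. At cut $j$, the tensor $\mathcal T_{j-1}$ is an isometry times $\mathcal A_j$. It therefore has the same singular values as $\mathcal A_j$, and $\mathcal T_j=[\mathcal T_{j-1}]$.

Let $\Delta_j\le2$ be the distance between the tensors $\mathcal T_j$ of the two runs. Then $\Delta_0=\Delta$ and $\Delta_{d-1}=\|\widetilde{\mathcal C}-\widehat{\mathcal C}\|$. By Weyl's inequality $|\sigma_i(\mathcal A)-\sigma_i(\mathcal A')|\le\|\mathcal A-\mathcal A'\|$, the empirical run has gap at least $\lambda-2\Delta_{j-1}$ at step $j$. Lemma 5 now gives

$$\lambda\Delta_j\le\Delta_{j-1}(1+\Delta_j).$$

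We may assume $\Delta_{d-1}>0$. Then every $\Delta_j$ is positive, and $\lambda/\Delta_{j-1}\le1/\Delta_j+1$. Multiplying by $\lambda^{d-1-j}$ and summing over $j$ gives

$$\frac{\lambda^{d-1}}{\Delta}\le\frac1{\Delta_{d-1}}+\sum_{i=0}^{d-2}\lambda^i\le\frac{3(1+\lambda)^{d-2}}{\Delta_{d-1}},$$

where the last step uses $\Delta_{d-1}\le2$. This is the stated bound.

*Sharpness.* Let $r=1$. Take rationals $a>b>0$ with $a^2+b^2=1$, and put $h=a^2-b^2$, which can be arbitrarily small. Define orthonormal pairs in $(\mathbb R^2)^{\otimes m}$ by $S_1=e_1$, $R_1=e_2$ and

$$S_{m+1}=a\,e_1\otimes S_m+b\,e_2\otimes R_m,\qquad R_{m+1}=a\,e_1\otimes R_m+b\,e_2\otimes S_m.$$

Let $t=\tan\theta$ with $\theta\in[0,\pi/4)$. In the bases $(e_1,e_2)$ and $(S_m,R_m)$, the tensor $S_{m+1}+tR_{m+1}$ has matrix

$$A=\begin{pmatrix}a&ta\\tb&b\end{pmatrix},\qquad\text{with}\qquad A^\top A=\begin{pmatrix}a^2+t^2b^2&t\\t&b^2+t^2a^2\end{pmatrix}.$$

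One step of Algorithm 1 therefore leaves a multiple of $S_m+(\tan\theta')R_m$, where $\theta'\in[0,\pi/4)$ and $\tan2\theta'=h^{-1}\tan2\theta$.

Set $\mathcal C=2^{-d}S_d$ and $\bar{\mathcal C}=2^{-d}(S_d+\frac12h^{d-1}R_d)$. The run on $\mathcal C$ has smallest gap $\lambda=2^{-d}a^{d-2}(a-b)$ and output $2^{-d}a^{d-1}e_1^{\otimes d}$. The run on $\bar{\mathcal C}$ outputs an elementary tensor whose last factor makes an angle in $[\pi/8,\pi/4)$ with $e_1$. Hence

$$\|\widetilde{\mathcal C}-\widehat{\mathcal C}\|\ge2^{-d}a^{d-1}\sin(\pi/8).$$

For fixed $d$, this stays bounded away from zero as $h\to0$, while $\Delta=O(\lambda^{d-1})$.

It remains to realize these tensors as embeddings. Let $\phi$ take the values $\pm e_1,\pm e_2$ on four unit intervals. Both tensors have rational entries whose absolute values sum to less than $1$. Each is thus a convex combination of all the signed basis tensors with positive rational weights. So $\mathcal C$ is the embedding of a density under which, for a suitable $n$, the empirical embedding equals $\bar{\mathcal C}$ with positive probability. ∎
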